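\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\1}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cW}{\mathcal W}
\newcommand{\head}[1]{\smallskip\noindent\textbf{\underline{\emph{#1}}}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Exact landscape and sharp capacity of the Hopfield-Hebbian dynamics\\ with correlated patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}\vspace*{0.1in}

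A Hebbian network of $n$ neurons is shown $M$ noisy \emph{examples}, of quality $r$, of each of $\alpha n$ hidden \emph{archetypes}. Its capacity $\alpha_c(M,r)$ is the largest load at which an energy well surrounds an archetype. Stojnic \cite{Sto26} estimated it by approximating the signal term and evaluating the remaining Gaussian problem on the first level of lifted random duality theory.

We remove both approximations and obtain the exact limit of the ground state energy at every distance from an archetype, for binary data and all $\alpha$, $M$, $r$. We then solve the capacity problem at low correlation:
\[
\alpha_c(M,r)=(1+o(1))\,Mr^4\qquad\mbox{as } r\to0\mbox{ with } r^{-2}\le M\ll r^{-4}.
\]
To leading order this is the load at which the spectrum of the Hebbian matrix splits, so the spectral criterion of \cite{AMFV26} is asymptotically exact in this window. The first level estimate never exceeds $\frac2\pi Mr^4$. The true capacity is therefore larger by a factor of at least $\frac\pi2-o(1)$.

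\vspace*{0.15in}\noindent{\bf Index Terms: Hopfield-Hebbian dynamics; Correlated patterns; Associative memory capacity; Parisi formula}.

\section{Introduction}

In Hopfield's associative memory \cite{Hop82}, a stored pattern is protected by an energy well that the retrieval dynamics cannot leave. If the network only sees corrupted copies of a pattern, a well may still form around the unseen original. The question studied here is how many originals can be learned in this way. We first recall what is known.

\subsection{Prior work and context}

\head{Independent patterns:} The replica symmetric prediction for the capacity is $0.138$ \cite{AGS85}. Classical rigorous lower bounds range from $0.056$ \cite{New88} to $0.113$ \cite{FST01}. In lifted random duality theory (RDT), the first two levels give $0.1379$ and $0.1382$ \cite{Sto24}. Replica symmetry breaking thus appears to matter very little for independent patterns.

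\head{Free energies:} Limit free energies of non-convex spin glasses were recently identified in \cite{CM26,BM26,BCHIM26}. For the Hopfield model with Gaussian patterns see \cite{OAI26,CCM26}; the first of these covers orthogonally invariant couplings with external fields. Independent binary patterns were settled in \cite{ABCHIM26}. That paper shows that all but finitely many patterns may be replaced by Gaussian ones, and it uses concavity in the squared field to reduce the remaining ones to a single pattern. We use both ideas. The main results of these works concern equilibrium and do not locate the load at which wells disappear.

\head{Archetype/example patterns:} The model goes back to \cite{Fon90}, and signal-to-noise arguments suggest that $M$ must grow like $r^{-4}$ at fixed load \cite{AABD22}. In \cite{AMFV26}, the splitting of the spectrum into two bulks is proposed as a criterion for generalization. The work closest to ours is \cite{Sto26}. It defines the capacity through the ground state energy at a fixed distance from an archetype, replaces the contribution of that archetype's examples by its typical value, and applies RDT to a Gaussian version of the rest. The result is evaluated on the first lifting level, and further corrections are expected there to be insignificant.

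\head{Zero-field susceptibility:} For the Sherrington-Kirkpatrick (SK) model with a ferromagnetic term, Toulouse \cite{Tou80} predicted that replica symmetry breaking fixes the onset of magnetization at one and the same coupling throughout the glass phase. Our threshold has the same origin. In the SK case, the susceptibility bound that we need also follows from the full replica symmetry breaking results of \cite{Lop26,Che26}. We need it for Wishart couplings as well and prove it by a different argument.

\subsection{Our contributions}

Theorem \ref{thm:land} determines the energy profile that \cite{Sto26} approximates, for all parameters. Theorem \ref{thm:up} is an explicit upper bound on the capacity at finite $M$ and $r$. Theorem \ref{thm:low} is a lower bound that matches it at low correlation. The resulting capacity $Mr^4$ agrees with the spectral prediction and disagrees with the first lifting level already at leading order. Neither bound assumes an ansatz for the order parameter. The main external input is the Hopf formula of the preprint \cite{BCHIM26}, which is stated in Appendix \ref{app:gauss}.

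\section{Mathematical preliminaries}

Let $m/n\to\alpha>0$, and let $g^{(1)},\dots,g^{(m)}$ be independent uniform elements of $\{\pm1\}^n$. The examples of $g^{(i)}$ are the rows of the $M\times n$ matrix
\[
\Xi^{(i)}_{kj}=\eta^{(i,k)}_jg^{(i)}_j,\qquad \PP(\eta^{(i,k)}_j=\pm1)=\frac{1\pm r}2,
\]
where all the $\eta$'s are independent. After a change of signs, $g^{(1)}=\1$. Let $\zeta_1,\zeta_2,\dots\in\{\pm1\}^M$ be independent, with $\zeta_i$ distributed as a column of $\Xi^{(i)}$. Thus $\zeta_1=(\eta_1,\dots,\eta_M)$ has independent entries of mean $r$. For $i\ge2$, $\zeta_i$ is a copy of $\zeta_1$ multiplied by a uniform sign $\epsilon_i$, and we put $\epsilon_1=1$. Throughout, $Z$ and $Z'$ are standard normals independent of everything else.

The sequential dynamics aligns one spin at a time with the Hebbian field of the other spins. It never decreases
\[
\cH(\x)\triangleq\frac1{2n^2}\sum_{i=1}^m|\Xi^{(i)}\x|^2,\qquad \x\in\{\pm1\}^n,
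\]
which is $-\frac12$ times the energy used in \cite{Sto26}.

\subsection{Basin of attraction and capacity}

Let $\cX(\mu)$ be the set of $\x$ with $\lfloor\delta n\rfloor$ negative entries, where $\mu=1-2\delta$ is the overlap with the archetype. Set
\[
e_n(\mu)\triangleq\max_{\x\in\cX(\mu)}\cH(\x),\qquad e(\mu)\triangleq\lim_{n\to\infty}e_n(\mu).
\]
The limit exists by Theorem \ref{thm:land}, and $-2e(1-2\delta)$ is the profile denoted $\hat\xi_1(\delta)$ in \cite{Sto26}. We say that there is a \emph{well} if $e(\mu_1)>e(\mu_2)$ for some $0<\mu_2<\mu_1\le1$, and we define
\begin{equation}\label{eq:cap}
\alpha_c(M,r)\triangleq\sup\{\alpha\,|\,\mbox{there is a well}\}.
\end{equation}
This is the monotonicity criterion of \cite{Sto26}, applied to the true profile on $0\le\delta<\frac12$. If there is a well, then with high probability no trajectory started at overlap above $\mu_2$ with $\cH\ge\frac12(e(\mu_1)+e(\mu_2))$ can cross $\cX(\mu_2)$. Such starting points exist, and their overlap stays above $\mu_2$ forever.

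\subsection{Variational formulation}

For $i\ge2$, the covariance of $\zeta_i$ is $(1-r^2)I+r^2\1\1^T$. Its eigenvalues and the loads of its eigenspaces, which we call \emph{blocks}, are
\[
\sigma_1=1-r^2,\quad\alpha_1=\alpha(M-1),\qquad\sigma_2=\sigma_1+\theta,\quad\alpha_2=\alpha,\qquad\mbox{where }\theta\triangleq Mr^2.
\]
Block 1 is omitted if $\alpha_1\sigma_1=0$. For $\chi<1/\sigma_2$, set
\[
R_a(\chi)\triangleq\frac{\alpha_a}{1/\sigma_a-\chi},\qquad R\triangleq R_1+R_2,\qquad K\triangleq R^{-1}.
\]
The inverse function $K$ is increasing and concave on $(0,\infty)$. It satisfies $K(\rho)\le1/\sigma_2-\alpha_2/\rho$, and $\rho^2K'(\rho)$ lies between two positive constants because $R_a'=R_a^2/\alpha_a$.

For $T>0$, let $\gamma:[0,T)\to[0,\infty)$ be nondecreasing, right-continuous and integrable. Let $\Phi=\Phi_\gamma$ solve the zero-temperature Parisi equation
\begin{equation}\label{eq:pde}
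\partial_t\Phi+\tfrac12\big(\Phi''+\gamma(t)\Phi'^2\big)=0,\qquad\Phi(T,x)=|x|,
\end{equation}
where primes on $\Phi$ are $x$-derivatives. For $b\ge0$ and an integrable random variable $H$, define
\begin{align}
\cP(\gamma,b;H)&\triangleq\E\,\Phi_\gamma(0,H)+\frac b2-\frac12\int_0^TK(\rho(t))\,dt,\qquad\rho(t)\triangleq b+\int_t^T\gamma,\label{eq:P}\\
\Psi_T(H)&\triangleq\inf_{\gamma,b}\cP(\gamma,b;H),\qquad\Psi_0(H)\triangleq\E|H|,\nonumber\\
\cE_T(H,\mu)&\triangleq\inf_{h\in\R}\{\Psi_T(H+h)-h\mu\},\qquad\cE(H,\mu)\triangleq\sup_{T\ge0}\cE_T(H,\mu).\nonumber
\end{align}
These definitions, Proposition \ref{prop:gauss} and Lemma \ref{lem:opt} apply to any one or two blocks with positive parameters. The index 2 then refers to the block of largest variance.

We use three facts about (\ref{eq:pde}). The first two are standard; see \cite{AC17,CHL18} and \cite[Section 6]{EMS21}.

\smallskip\noindent\textbf{(F1)} $\Phi(t,\cdot)$ is even, convex and 1-Lipschitz. Its $x$-derivatives are bounded and continuous away from $t=T$. For a Brownian motion $B$,
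\[
\Phi(t,x)=\sup_{|\mathsf a|\le1\text{ adapted}}\E\Big[\Big|x+\int_t^T\gamma\mathsf a+B_T-B_t\Big|-\frac12\int_t^T\gamma\mathsf a^2\Big].
\]
The optimal control is the martingale $\Phi'(t,X_t)$, where $dX_t=\gamma(t)\Phi'(t,X_t)dt+dB_t$. In particular, $\Phi$ is jointly convex in $(\gamma,x)$, is Lipschitz in $\gamma\in L^1$, and satisfies
\begin{equation}\label{eq:sand}
0\le\Phi(t,x)-|x|-\frac12\int_t^T\gamma\le\sqrt{T-t}.
\end{equation}
It follows that $\Psi_T$ and $\cE_T$ are convex and 1-Lipschitz in $H\in L^1$.

\smallskip\noindent\textbf{(F2)} Let $X_0=H$ and $\Gamma(t)\triangleq\E\,\Phi'(t,X_t)^2$. Then $\Gamma$ is continuous on $[0,T]$, $\Gamma(T)=1$, and $\Gamma'(t)=\E\,\Phi''(t,X_t)^2$ for $t<T$. The derivative of $\E\,\Phi_\gamma(0,H)$ in a direction $\dot\gamma$ is $\frac12\int\Gamma\dot\gamma$.

\smallskip\noindent\textbf{(F3)} $\Phi'''(t,x)<0$ for $t<T$ and $x>0$. Hence $z\mapsto\Phi(t,\sqrt z)$ is strictly increasing and strictly concave. The same holds for $z\mapsto\E\,\Phi(0,\sqrt z+wZ)$, since Gaussian smoothing amounts to prefixing an interval on which $\gamma=0$.

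\smallskip For completeness we prove (F3); compare \cite[Section 2]{ABCHIM26}. The function $v=\Phi'''$ vanishes at $x=0$ and solves $\partial_tv+\frac12v''+\gamma\Phi'v'+3\gamma\Phi''v=0$. For $x>0$ and $t<t'$, therefore,
\[
v(t,x)=\E\Big[v(t',X_{t'})\,e^{3\int_t^{t'}\gamma\Phi''}\,;\ X>0\mbox{ on }[t,t']\ \Big|\ X_t=x\Big].
\]
For step functions $\gamma$ and the terminal datum $\beta^{-1}\log\cosh\beta x$, this gives $v\le0$. Concavity of $\Phi'$ on $[0,\infty)$ passes to the limit. Since $\Phi'(t',\cdot)$ is bounded, odd and nonzero, $v(t',\cdot)$ does not vanish identically. The same formula then gives the strict sign.

\section{Characterizing the Hopfield-Hebbian dynamics capacity}

\begin{theorem}[Exact profile]\label{thm:land}
For all $\alpha>0$, $M\ge1$ and $r\in[0,1]$, $e_n$ converges in probability, uniformly on $[-1,1]$, to $e=\sup_{L\ge1}e^{[L]}$, where
\begin{equation}\label{eq:land}
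e^{[L]}(\mu)\triangleq\max_{u_1,\dots,u_L\in\R^M}\Big\{\cE\Big(\sum_{i=1}^Lu_i^T\zeta_i,\ \mu\Big)-\frac12\sum_{i=1}^L|u_i|^2\Big\}.
\end{equation}
The functions $e$ and $e^{[L]}$ are continuous.
\end{theorem}

\begin{theorem}[No well above the threshold]\label{thm:up}
Suppose that $\alpha_1=\alpha(M-1)>1$ and
\[
\Lambda\triangleq(1-r^2)\sqrt{\alpha_1}-\frac r{\sqrt{\alpha_1}-1}>Mr^2.
\]
Then $e(\mu)+\frac12(\Lambda-Mr^2)\mu^2$ is nonincreasing on $[0,1]$. In particular, there is no well.
\end{theorem}

\begin{theorem}[A well below the threshold]\label{thm:low}
For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. If $r\le c$, $Mr^2\ge1$ and $0<\alpha\le\min\{c,(1-\varepsilon)Mr^4\}$, then
\[
e(\mu_1)\ge e(\mu_2)+cMr^2\qquad\mbox{for some }c\le\mu_2<\mu_1\le1.
\]
\end{theorem}

\begin{corollary}[Sharp capacity]\label{cor:main}
If $Mr^2\ge1$ and $Mr^4\to0$, then $\alpha_c(M,r)/(Mr^4)\to1$.
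\end{corollary}
\begin{proof}
Here $r\to0$ and $M\to\infty$. Theorem \ref{thm:low} eventually gives a well for every $\alpha\le(1-\varepsilon)Mr^4$. If $\alpha\ge(1+\varepsilon)Mr^4$, then eventually $\alpha_1\ge(1+\varepsilon/2)\theta^2\ge1+\varepsilon/2$, so $\Lambda>\theta$ and Theorem \ref{thm:up} applies.
\end{proof}

The Gaussian part of Theorem \ref{thm:land} is the following statement. For $H=0$ it identifies the quantity $\xi(\delta)$ studied in \cite{Sto26}: $\xi(\delta)^2=2\cE(0,1-2\delta)$.

\begin{proposition}\label{prop:gauss}
Let $G_a$ be independent standard Gaussian matrices with $n$ columns and $(\alpha_a+o(1))n$ rows. Let $\mathbf H\in\R^n$ be independent of them, with i.i.d. entries distributed as $H\in L^1$. For $T\ge0$,
\begin{equation}\label{eq:fixT}
\E\max_{\x\in\cX(\mu)}\ \max_{\sum_a|\y_a|^2=T}\Big\{\sum_a\Big(\frac{\y_a^TG_a\x}n-\frac{|\y_a|^2}{2\sigma_a}\Big)+\frac{\mathbf H^T\x}n\Big\}\longrightarrow\cE_T(H,\mu).
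\end{equation}
Consequently, $\E\max_{\x\in\cX(\mu)}\{\frac1{2n^2}\sum_a\sigma_a|G_a\x|^2+\frac1n\mathbf H^T\x\}\to\cE(H,\mu)$.
\end{proposition}

Proposition \ref{prop:gauss} and Theorem \ref{thm:land} are proved in Appendices \ref{app:gauss} and \ref{app:univ}. The rest of this section derives the capacity from them.

\subsection{Optimality conditions}

Set $Q(t)\triangleq\int_0^tK'(\rho)$. The measure $d\gamma$ includes an atom $\gamma(0)$ at zero.

\begin{lemma}\label{lem:opt}
(i) For $T>0$, the infimum defining $\Psi_T(H)$ is attained. Every minimizing sequence has a subsequence along which $\Phi_\gamma(0,\cdot)-\Phi_\gamma(0,0)$ converges to the corresponding function of a minimizer.

(ii) At a minimizer, $Q(T)\le1$, $bQ(T)=b$, and $\int(\Gamma-Q)(\tilde\gamma-\gamma)\ge0$ for every admissible $\tilde\gamma$. At support points of $d\gamma$ in $(0,T)$, one has $\Gamma=Q$ and $\Gamma'\le Q'$. If $\Gamma(0)>0$, then $0$ is not a support point. If $\gamma$ is bounded, then $Q(T)=1$.

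(iii) The supremum defining $\cE(H,\mu)$ is attained, and only at positive $T$. For a maximizing $T$ and a minimizing $(h,\gamma,b)$,
\begin{equation}\label{eq:chi}
\E\,\Phi''(0,H+h)\ge K(\rho(0)),
\end{equation}
with equality if $\gamma$ vanishes near $0$.
\end{lemma}
\begin{proof}
(i) By (\ref{eq:sand}),
\begin{equation}\label{eq:coer}
\cP\ge\E|H|+\frac{\rho(0)}2+\frac{\alpha_2}2\int_0^T\frac{dt}\rho-\frac T{2\sigma_2}.
\end{equation}
So $\rho(0)$ is bounded along a minimizing sequence $(\gamma_l,b_l)$. Along a subsequence, $\gamma_l\to\gamma$ in $L^1_{loc}[0,T)$, $b_l\to b$, and $\int\gamma_l\to\int\gamma+b'$ with $b'\ge0$. Using (\ref{eq:sand}) near $T$ and the $L^1$-Lipschitz bound at earlier times, we get $\Phi_{\gamma_l}(0,\cdot)\to\Phi_\gamma(0,\cdot)+b'/2$ uniformly. By Fatou's lemma, $(\gamma,b+b')$ is a minimizer.

(ii) The right derivative of $\cP$ in $b$ is $\frac12(1-Q(T))$, which gives the first two claims. The derivative in a direction $\dot\gamma$ is $\frac12\int(\Gamma-Q)\dot\gamma$, which gives the third. When $b=0$, these differentiations are justified by monotone convergence and then by $Q(T)\le1$ and $K'(\rho)\asymp\rho^{-2}$.

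The directions $1_{[t,T)}$ and $\pm\gamma$ show that $N(t)=\int_t^T(\Gamma-Q)$ is nonnegative and that $\int N\,d\gamma=0$. Every support point is thus a minimum of $N$, and the claims on support points follow. If $\gamma$ is bounded, (\ref{eq:coer}) forces $b>0$.

(iii) By (\ref{eq:coer}) and the choice $\gamma=0$, $b=R(\chi)$ with $0<\chi<1/\sigma_2$,
\begin{equation}\label{eq:Tb}
\sqrt{\alpha_2T}-\frac T{2\sigma_2}\le\Psi_T(H)-\E|H|\le\sqrt T+\frac{R(\chi)-T\chi}2.
\end{equation}
By (\ref{eq:fixT}), whose proof uses only (i) and (ii), $\cE_T$ is continuous in $T$ and $\cE_T+T/(2\min_a\sigma_a)$ is convex in $\sqrt T$. Hence the maximum is attained, every maximizer is positive, and $\cE_T$ is differentiable there with derivative zero.

Prefixing to $\gamma$ an interval of length $t$ on which it vanishes gives
\[
\cE_{T+t}\le\cE_T+\frac t2\big(\E\,\Phi''(0,H+h)-K(\rho(0))\big)+o(t).
\]
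This proves (\ref{eq:chi}). If $\gamma$ vanishes near $0$, an initial interval can also be deleted. The inequality then holds for small negative $t$ too, which gives equality.
\end{proof}

\subsection{Above the threshold -- proof of Theorem \ref{thm:up}}

We show that holding the overlap at $\mu$ always requires a positive field $h$. Fix $L$ and $\mu\in(0,1)$. Let $(u,T)$ be a maximizer in (\ref{eq:land}), and let $(h,\gamma,b)$ be any corresponding minimizer. Write
\[
W=h+\sum_iu_i^T\zeta_i,\qquad F=\Phi'(0,\cdot),\qquad\chi=\E F'(W)\ge0.
\]
Stationarity in $h$ gives $\mu=\E F(W)$. As a function of $u$, $\cE_T$ is convex. At the maximizer it is touched from above both by $\frac12|u|^2$ plus a constant and by the smooth function $\cP(\gamma,b;W)-h\mu$. Their gradients must agree, so $u_{1k}=\E[\eta_kF(W)]$. Averaging over $\eta_k$ turns this into
\begin{equation}\label{eq:u}
u_{1k}=r\mu+\sigma_1\chi_ku_{1k},\qquad\chi_k\triangleq\E F'\big(W+u_{1k}(U-\eta_k)\big),
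\end{equation}
where $U$ is independent and uniform on $[-1,1]$.

\head{(i) Bounds on $F$:} Let $t_0$ be the first support point of $d\gamma$, with $t_0=T$ if $\gamma=0$. Since $\Gamma(0)\ge\mu^2>0$, Lemma \ref{lem:opt} gives $t_0>0$, $\chi=K(\rho(0))$, and
\[
\Gamma(t_0)=Q(t_0)=\kappa^2t_0,\qquad\kappa\triangleq R'(\chi)^{-1/2}.
\]
Using $R'\ge R_1'$ and $\Gamma(0)\le\Gamma(t_0)$, we obtain
\begin{equation}\label{eq:kap}
\sigma_1\sqrt{\alpha_1}\,\kappa\le1-\sigma_1\chi\le1,\qquad\mu\le\kappa\sqrt{t_0}.
\end{equation}
Let $f=\Phi'(t_0,\cdot)$, so that $F(x)=\E f(x+\sqrt{t_0}Z)$. The function $f^2$ is even and nondecreasing in $|x|$, so $\E f(\sqrt{t_0}Z)^2\le\E f(W+\sqrt{t_0}Z)^2=\kappa^2t_0$. By (F3) and Cauchy-Schwarz,
\begin{equation}\label{eq:F1}
0\le F'\le F'(0)=\E[Zf(\sqrt{t_0}Z)]/\sqrt{t_0}\le\kappa.
\end{equation}
Let $w$ be the convolution of the nonnegative measure $f'$ with the $N(0,t_0/2)$ density. That density is at most $\sqrt2$ times the $N(0,t_0)$ density, so $0\le w\le\sqrt2\kappa$. Therefore
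\begin{equation}\label{eq:F2}
|F''(x)|=\frac{|\E[Zw(x+\sqrt{t_0/2}\,Z)]|}{\sqrt{t_0/2}}\le\frac{2\kappa\,\E Z_+}{\sqrt{t_0}}\le\frac\kappa{\sqrt{t_0}}.
\end{equation}

\head{(ii) Bounds on $u_1$:} By (\ref{eq:kap}), $\sigma_1\kappa\le\alpha_1^{-1/2}<1$. Then (\ref{eq:u}) and (\ref{eq:F1}) give $0\le u_{1k}\le r\mu/(1-\sigma_1\kappa)$. Since $\E|U-\eta_k|=1$, (\ref{eq:kap}) and (\ref{eq:F2}) yield $|\chi_k-\chi|\le r\kappa^2/(1-\sigma_1\kappa)$. Hence
\[
1-\sigma_1\chi_k\ge\kappa\Big(\sigma_1\sqrt{\alpha_1}-\frac{r\sigma_1\kappa}{1-\sigma_1\kappa}\Big)\ge\kappa\Lambda,\qquad\mbox{and so}\qquad u_{1k}\le\frac{r\mu}{\kappa\Lambda}.
\]

\head{(iii) The sign of $h$:} Couple each $\eta_k$ with a uniform sign $\eta_k'\le\eta_k$. Replacing $\eta_k$ by $\eta_k'$ and $h$ by $0$ makes $W$ symmetric, and $F$ is odd. By (\ref{eq:F1}),
\[
\mu=\E F(W)\le\kappa\Big(h_++r\sum_ku_{1k}\Big)\le\kappa h_++\frac\theta\Lambda\mu.
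\]
Since $1/\kappa\ge\Lambda>\theta$, it follows that $h\ge(\Lambda-\theta)\mu$.

The supergradients of the concave function $\cE_T(\sum_iu_i^T\zeta_i,\cdot)$ at $\mu$ are the negatives of the minimizing $h$. Keeping $(u,T)$ fixed therefore gives
\[
e^{[L]}(\mu-t)\ge e^{[L]}(\mu)+(\Lambda-\theta)\mu t-o(t)\qquad\mbox{as }t\downarrow0.
\]
This holds at every $\mu\in(0,1)$, so the continuous function $e^{[L]}(\mu)+\frac12(\Lambda-\theta)\mu^2$ is nonincreasing. Taking the supremum over $L$ completes the proof.\qed

\subsection{Below the threshold -- proof of Theorem \ref{thm:low}}

The sharp constant comes from the following inequality, which is proved in Appendix \ref{app:ineq}.

\begin{lemma}\label{lem:key}
Let $u\in C^1(\R)$ be odd, nondecreasing, and concave on $[0,\infty)$, with $u$ and $u'$ bounded. For $c\ge0$, let $X$ have density proportional to $\exp(-x^2/2+c\int_0^xu)$. Set $A=\E Xu(X)$, $B=\E u(X)^2$ and $C=\E u'(X)^2$. If $A^2<B$, then $A^2C>B^2$.
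\end{lemma}

Suppose that Theorem \ref{thm:low} fails, and take counterexamples with $c\to0$. Then $r\to0$, $\alpha\to0$ and $M\to\infty$. Along a subsequence,
\[
1/\theta\to\sigma\in[0,1],\qquad\alpha_1\sigma_1^2/\theta^2\to\Delta=\lim\frac\alpha{Mr^4}\in[0,1).
\]
Put $\tilde e=(e-\alpha_1\sigma_1/2)/\theta$. For a contradiction it suffices to find fixed $0<\mu_2<\mu_1\le1$ with $\liminf\tilde e(\mu_1)>\limsup\tilde e(\mu_2)$.

\head{(i) Reduction to a limit model:} Let $\tilde\cE$ be the function $\cE$ of the single block $(\alpha_1,\sigma_1/\theta)$, minus the constant $\alpha_1\sigma_1/(2\theta)$. Let $H[v]=\theta^{-1/2}\sum_iv_i^T\zeta_i$, where finitely many $v_i\in\R^M$ are nonzero.

The contribution of block 2 is nonnegative. On $|\y_2|=w$, the Sudakov-Fernique inequality bounds the expected maximum from above when $\y_2^TG_2\x/n$ is replaced by a field $wZ$ and the constant $w\sqrt\alpha$. Rescaling (\ref{eq:land}) and using concentration over a net of values of $w$, we get
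\begin{align}
\tilde e(\mu)&\ge\sup_v\Big\{\tilde\cE(H[v],\mu)-\frac{|v|^2}2\Big\},\label{eq:lo}\\
\tilde e(\mu)&\le\sup_{v,\ell_0}\Big\{\tilde\cE\big(H[v]+\ell_0\sqrt{1+\sigma}\,Z,\mu\big)-\frac{|v|^2+\ell_0^2}2\Big\}+o(1).\label{eq:hi}
\end{align}
Here we used $\sigma_2/\theta\to1+\sigma$ and $\alpha\to0$. The suprema can be restricted to bounded sets, because $\E H[v]^2\le2|v|^2$ and $\tilde\cE$ is 1-Lipschitz in the field.

Next we replace $\tilde\cE$ in (\ref{eq:lo})--(\ref{eq:hi}), at a cost $o(1)$, by a fixed function $\cW$. From now on, $\cP$ and $\Psi_T$ refer to the corresponding limit model.

\emph{Wishart case, $\Delta>0$ and $\sigma>0$.} The limit is the single block $(\Delta/\sigma^2,\sigma)$, with the constant $\Delta/(2\sigma)$ subtracted. It has $K(\rho)=1/\sigma-\Delta/(\sigma^2\rho)$. By (\ref{eq:coer}) and (\ref{eq:Tb}), the relevant values of $T$ and $\int dt/\rho$ are bounded independently of $H$. Hence $\tilde\cE\to\cW$ uniformly.

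\emph{SK case, $\Delta>0$ and $\sigma=0$.} The coupling matrix of $\tilde\cE$ is $\frac{\sigma_1}\theta(G_1^TG_1/n-\alpha_1I)$. Its limiting Marchenko-Pastur spectrum converges, together with its edges, to the semicircle law of variance $\Delta$. Using common Haar eigenvectors, we can couple it to a GOE matrix at vanishing operator norm distance. So $\tilde\cE$ converges uniformly to the constrained SK ground state $\cW$. The SK functional is (\ref{eq:P}) with $K(\rho)=\rho/\Delta$ and $T=\Delta$ fixed; $b$ cancels and $Q(t)=t/\Delta$. It bounds the ground state from above for any i.i.d. field \cite{Gue03}. For a constant field the bound is exact, and the infimum is attained with $\int\gamma$ bounded independently of the field \cite[Theorem 1 and its proof]{AC17}. The proofs of Lemma \ref{lem:opt}(i),(ii) apply to these minimizers.

\emph{Noiseless case, $\Delta=0$.} Take $T=0$, $\Phi(0,x)=|x|$, $\cP=\Psi_0$ and $\cW=\cE_0$. Choosing $\x$ independently of $G_1$ gives $\tilde\cE\ge\cW$. The Sudakov-Fernique inequality gives
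\[
\tilde\cE(H,\mu)\le\sup_w\Big\{\cW(H+wZ,\mu)-\frac\theta{2\sigma_1}\Big(w-\frac{\sigma_1\sqrt{\alpha_1}}\theta\Big)^2\Big\}.
\]
Since $\sigma_1\sqrt{\alpha_1}/\theta\to0$ and $\sigma_1/\theta\le1$, this Gaussian field is absorbed into $\ell_0$ in (\ref{eq:hi}).

For $s\ge0$, set $H_s\triangleq s+s\sqrt\sigma Z$. In all three cases:
\begin{gather}
\mbox{for each }(H,\mu)\mbox{ there is an allowed $T$ with }\ \cW(H,\mu)\le\Psi_T(H+h)-h\mu\ \mbox{ for all }h;\label{eq:W1}\\
\max_\mu\cW(H_s,\mu)=\max_T\Psi_T(H_s).\label{eq:W2}
\end{gather}
Let $V=\max_{s,T}\{\Psi_T(H_s)-s^2/2\}$, and let $\mathcal S$ be the compact set of maximizers.

\head{(ii) Every point of $\mathcal S$ has $s>0$:} This is clear if $\Delta=0$. Otherwise, let $T$ maximize $\Psi_T(0)$. We claim that every minimizer at $H=0$ satisfies
\begin{equation}\label{eq:marg}
\Phi''(0,0)^2=\Gamma'(0)\ge Q'(0).
\end{equation}
Suppose not. Then $\Gamma-Q$ vanishes at $0$ and is negative just after $0$. If $d\gamma$ has support points in $(0,T)$, they are zeros of $\Gamma-Q$, so there is a smallest one, $\tau$. If it has none, then $\gamma$ is constant, $\Gamma(T)=Q(T)$ and $\int_0^T(\Gamma-Q)\ge0$. In that case $\Gamma-Q$ has a positive maximum at some $\tau\in(0,T)$. In both cases $\gamma$ is constant on $[0,\tau)$, and
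\[
\Gamma(\tau)\ge Q(\tau),\qquad\Gamma'(\tau)\le Q'(\tau).
\]
On $[0,\tau]$, $\rho$ is affine, so $Q(t)=Q'(0)t/(1-\lambda t)$ for some $\lambda\ge0$. Consequently
\[
\tau\Gamma'(0)<\tau Q'(0)\le\Gamma(\tau),\qquad\tau^2\Gamma'(0)\Gamma'(\tau)\le\tau^2Q'(0)Q'(\tau)=Q(\tau)^2\le\Gamma(\tau)^2.
\]
By the Cole-Hopf formula, given $X_0=x$, the density of $X_\tau$ at $z$ is proportional to $\exp(\gamma(0)\Phi(\tau,z)-(z-x)^2/(2\tau))$. Differentiating the martingale identity for $\Phi'$ at $x=0$ gives $\Phi''(0,0)=\E[X_\tau\Phi'(\tau,X_\tau)]/\tau$. Apply Lemma \ref{lem:key} with $u(x)=\Phi'(\tau,\sqrt\tau x)$ and $c=\gamma(0)\sqrt\tau$. Then $A^2=\tau\Gamma'(0)$, $B=\Gamma(\tau)$ and $C=\tau\Gamma'(\tau)$, and the lemma contradicts the last display. This proves (\ref{eq:marg}).

Write $\chi_0=\Phi''(0,0)$. In the SK case, (\ref{eq:marg}) says $\chi_0\ge1/\sqrt\Delta$. In the Wishart case it says $\chi_0\ge\sqrt\Delta/(\sigma\rho(0))$. Then (\ref{eq:chi}), with $\mu=h=0$, gives $\chi_0\ge(1-\sqrt\Delta\chi_0)/\sigma$. In both cases
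\begin{equation}\label{eq:susc}
\chi_0\ge\frac1{\sigma+\sqrt\Delta}>\frac1{1+\sigma}.
\end{equation}
Let $(\gamma_s,b_s)$ minimize $\cP(\cdot\,;H_s)$ at this $T$. By (F3), for every $x>0$,
\[
\Psi_T(H_s)-\Psi_T(0)\ge\E\,\Phi_{\gamma_s}(0,H_s)-\Phi_{\gamma_s}(0,0)\ge\frac{\Phi_{\gamma_s}(0,x)-\Phi_{\gamma_s}(0,0)}{x^2}\,\E[H_s^2;|H_s|\le x].
\]
As $s\to0$, $(\gamma_s,b_s)$ is a minimizing sequence for $H=0$. Take a subsequence as in Lemma \ref{lem:opt}(i), divide by $s^2$, and then let $x\to0$. The right side tends to $(1+\sigma)\chi_0/2$, which exceeds $\frac12$ by (\ref{eq:susc}). Hence $V>\max_T\Psi_T(0)$, as required.

\head{(iii) The bottom of the well:} Define
\[
\mu_0\triangleq\min_{(s,T)\in\mathcal S}\frac{\Psi_T(H_s)-\Psi_T(H_s-s)}s.
\]
Each numerator is positive: evaluate $\cP(\cdot\,;H_s-s)$ at a minimizer for $H_s$ and use (F3). So $\mu_0>0$ by compactness.

By (\ref{eq:W2}), there are $s$ and $\mu_1$ with $\cW(H_s,\mu_1)=V+s^2/2$. Take $T$ from (\ref{eq:W1}). The choice $h=0$ shows that $(s,T)\in\mathcal S$, and the choice $h=-s$ shows that $\mu_1\ge\mu_0$. Now take $v_1=s\1/\sqrt M$ and $v_i=0$ for $i\ge2$ in (\ref{eq:lo}). The central limit theorem gives $\liminf\tilde e(\mu_1)\ge V$.

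\head{(iv) The barrier:} Let $\mu_2=\mu_0/2$, and suppose that $\limsup\tilde e(\mu_2)\ge V$. Take near-maximizers $(v,\ell_0)$ in (\ref{eq:hi}), passing to subsequences as needed. Put $\ell_i=\1^Tv_i/\sqrt M$ for $i\ge1$.

Each variable $\eta-r$ can be coupled to a uniform sign with mean square error at most $2r$. Up to a vanishing error in $L^2$, the field in (\ref{eq:hi}) is therefore distributed as
\[
\Big(\sum_{i\ge1}\ell_i\epsilon_i+\ell_0Z\Big)+\sqrt\sigma\Big(\sum_{i,k}v_{ik}\omega_{ik}+\ell_0Z'\Big),
\]
where the $\omega_{ik}$ are uniform signs, independent of each other and of the $\epsilon_i$.

Let $s^2=\lim(|v|^2+\ell_0^2)$ and $\ell^2=\lim\sum_{i\ge0}\ell_i^2$. Let $d_1\ge d_2\ge\cdots$ be the limits of the ordered $|v_{ik}|$. Deleting the $p$ largest entries of $v$ moves the vector $(\ell_i)$ by at most $\sqrt{p/M}\,|v|\to0$. Hence $\ell^2+|d|^2\le s^2$.

The first bracket converges in law to a variable $Y$ that is symmetric about some point and has $\E Y^2\le\ell^2$. By Lindeberg's theorem, the second converges to $S+\sqrt{s^2-|d|^2}\,Z$, where $S=\sum_pd_p\omega_p$. Second moments are bounded, so the field converges in Wasserstein-1 distance to
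\[
H=(Y+\sqrt\sigma S)+\sqrt{\sigma(s^2-|d|^2)}\,Z,\qquad\E(Y+\sqrt\sigma S)^2\le\ell^2+\sigma|d|^2\le s^2.
\]
The last inequality uses $\sigma\le1$, that is, $Mr^2\ge1$. We also have $\cW(H,\mu_2)\ge V+s^2/2$.

Take $T$ from (\ref{eq:W1}), and let $(\gamma,b)$ minimize $\cP(\cdot\,;H_s)$. For all $h$,
\begin{equation}\label{eq:chain}
V+s^2/2\le\Psi_T(H+h)-h\mu_2\le\cP(\gamma,b;H+h)-h\mu_2.
\end{equation}
On the other hand, (F3), Jensen's inequality and the convexity of $\Phi$ give
\[
\cP(\gamma,b;H)\le\cP\big(\gamma,b;s+\sqrt{\sigma(s^2-|d|^2)}\,Z\big)\le\cP(\gamma,b;H_s)=\Psi_T(H_s)\le V+s^2/2.
\]
All of these are therefore equalities. So $(s,T)\in\mathcal S$, and strictness forces $\sigma|d|^2=0$ and $|Y|=s$ almost surely. Being symmetric about a point, $Y$ is $s$, $-s$, or uniform on $\{\pm s\}$.

The right side of (\ref{eq:chain}) is minimal at $h=0$, so $\E\,\Phi'(0,H)=\mu_2>0$. This leaves only $Y=s$, that is, $H=H_s$. Taking $h=-s$ in (\ref{eq:chain}) now gives $\mu_2\ge\mu_0$, which is false. Hence $\limsup\tilde e(\mu_2)<V\le\liminf\tilde e(\mu_1)$.\qed

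\subsection{Comparison with the first lifting level and the spectral criterion}

Write $\mu=\PP(|Z|<\nu)$ and $f_1=\sqrt{2/\pi}\,e^{-\nu^2/2}$. In our normalization, with $\chi$ the reciprocal of the Lagrange multiplier used there, the first level profile of \cite{Sto26} is
\[
e^{(1)}(\mu)=\frac{\theta\mu^2}2+\frac12\min_{0<\chi<1/\sigma_2}\Big\{R(\chi)+\frac{f_1^2}\chi\Big\}.
\]
It arises from (\ref{eq:land}) by taking $L=1$, replacing $\zeta_1$ by its mean, and imposing $\gamma=0$. Since $df_1/d\mu=-\nu$ and $\chi^2R'(\chi)=f_1^2$ at the minimum,
\[
\frac{de^{(1)}}{d\mu}=\theta\mu-\nu\sqrt{R'(\chi)}\le\mu\Big(Mr^2-\sqrt{\frac\pi2\alpha M}\Big).
\]
Here we used $\nu\ge\sqrt{\pi/2}\,\mu$ and $R'(\chi)\ge R'(0)\ge\alpha M$. The first level capacity thus satisfies $\alpha_c^{(1)}(M,r)\le\frac2\pi Mr^4$ for all $M$ and $r$. In the regime of Corollary \ref{cor:main},
\[
\liminf\frac{\alpha_c(M,r)}{\alpha_c^{(1)}(M,r)}\ge\frac\pi2.
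\]
Consider, for example, the line $\alpha M=2$ plotted in \cite{Sto26}. Theorems \ref{thm:up} and \ref{thm:low} place the transition at $Mr^2\to\sqrt2$ as $r\to0$, while the first level requires $Mr^2>\sqrt\pi$.

The spectral criterion of \cite{AMFV26} asks for two separate bulks. By \cite{SC95}, this happens when $\chi^2R'(\chi)<1$ for some $\chi\in(1/\sigma_2,1/\sigma_1)$, with $R$ given by the same rational expression. Minimizing over $\chi$ gives the condition
\[
(\alpha_1\sigma_1^2)^{1/3}+(\alpha_2\sigma_2^2)^{1/3}<\theta^{2/3}.
\]
For $\theta\ge1$ and $\alpha\to0$, it reads $\alpha<(1+o(1))Mr^4$. This is the threshold of Corollary \ref{cor:main}.

\section{Conclusion}

We determined the energy profile around an archetype for all parameters and showed that the capacity is asymptotic to $Mr^4$ for $r^{-2}\le M\ll r^{-4}$. In this window the first lifting level misses the leading constant, while the spectral criterion captures it.

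These results concern the energy well criterion (\ref{eq:cap}), with $n\to\infty$ taken first. The guaranteed overlap is positive but may be small near the threshold. We make no claim about trajectories started at a typical corruption of the archetype, which is what the simulations of \cite{Sto26} measure. Outside the window, the capacity is characterized by (\ref{eq:land}), but we have not evaluated it in closed form.

\appendix

\section{Proof of Proposition \ref{prop:gauss}}\label{app:gauss}

\head{(i) Cited results:} A \emph{path} is a bounded, right-continuous, nondecreasing map $[0,1)\to[0,\infty)$. Consider finitely many species $s$ of bounded scalar spins. Species $s$ has $(\lambda_s+o(1))n$ sites and is uniformly distributed on the permutations of a vector whose empirical law converges. Let $\mathsf H$ be a centered Gaussian Hamiltonian with covariance $2n\xi$, where $\xi$ is a polynomial in the normalized overlaps of the species. The Hopf formula \cite[Theorem 2.4]{BCHIM26} states that
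\begin{equation}\label{eq:hopf}
-\frac1n\E\log\int e^{\mathsf H-\frac12\mathrm{Var}\,\mathsf H}\longrightarrow\sup_{\text{paths }(p_s)}\Big\{\int_0^1\xi(p)-\sum_s\lambda_s\varphi_s^*(p_s)\Big\}.
\end{equation}
Here $\varphi_s(q)$ is the limit of the same free energy, per site, for species $s$ alone in a Gaussian external field indexed by a Ruelle cascade with covariance path $2q$. Its conjugate is $\varphi_s^*(p)=\sup_q\{\int pq-\varphi_s(q)\}$, and $\varphi_s^{**}=\varphi_s$.

We need two explicit forms \cite[Section 2, Lemmas 2.1--2.3]{ABCHIM26}; see also \cite{BM26,CM26}. Let $\tau\in[0,T]$ be random, let $q$ be the quantile function of $\beta^2\tau/2$, and put $\tilde\gamma(t)=\beta\PP(\tau\le t)$. Let $\Phi^\beta$ solve (\ref{eq:pde}) with terminal datum $\beta^{-1}\log\cosh\beta x$. For $\pm1$ spins of magnetization $\mu$,
\[
\varphi(q)=\beta^2T/2-\beta\inf_h\{\Phi^\beta_{\tilde\gamma}(0,h)-h\mu\}-I(\mu),
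\]
where $I(\mu)\in[0,\log2]$ does not depend on $q$. For the uniform measure on a sphere with unit self-overlap, the corresponding limit is
\[
\psi(q)=\max_{p:\ \sup p<1}\Big\{\int pq-\frac12\int_0^1\Big(\frac1{1-\int\max(z,p)}-\frac1{1-z}\Big)dz\Big\}.
\]

\head{(ii) Positive temperature:} Both sides of (\ref{eq:fixT}) are 1-Lipschitz in $H\in L^1$. We may therefore assume that $H$ takes finitely many values, with probabilities $\lambda_s$. Group the sites by these values, and fix the magnetization $\mu_s\in(-1,1)$ of each group and the radii $|\y_a|^2=T_a>0$. Let $F_\beta$ be the limit of $\frac1{\beta n}\E\log\int\exp(\beta\sum_a\y_a^TG_a\x)$ under the uniform probability measures. This model has $\xi(p)=\frac{\beta^2}2\bar p\sum_aT_ap_a$, where $\bar p=\sum_s\lambda_sp_s$.

To apply (\ref{eq:hopf}), replace each sphere by the permutations of one of its points. Choose that point so that its rescaled empirical law has bounded support and lies within Wasserstein-2 distance $\varepsilon$ of $N(0,1)$. This changes the limit free energy by $O(\varepsilon)$, for the following reason. By rotation invariance, a Gibbs sample of $\y_a$ is uniform on the sphere after averaging over the disorder. By concentration, we can thus restrict to points whose rescaled empirical law is $\varepsilon$-close to $N(0,1)$, at a cost $o(1)$. Matching coordinates by rank maps the uniform measure on these points to the uniform measure on the permutations. It changes every overlap by $O(\varepsilon)$, and Gaussian interpolation gives the claim. The same argument shows that the corresponding $\varphi$ is within $O(\varepsilon)$ of $\psi$ on uniformly bounded paths.

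In (\ref{eq:hopf}), optimize first over the $p_a$. The result is
\[
\sup_{(p_s)}\Big\{\sum_a\alpha_a\varphi_a\Big(\frac{\beta^2T_a}{2\alpha_a}\bar p\Big)-\sum_s\lambda_s\varphi_s^*(p_s)\Big\}.
\]
Only $p_s\le1$ matters, because the Ising $\varphi_s$ are 1-Lipschitz. We can therefore let $\varepsilon\to0$ and replace $\varphi_a$ by $\psi$. Insert the formula for $\psi$, exchange the two suprema, and use $\varphi_s^{**}=\varphi_s$. This gives
\begin{equation}\label{eq:Fb}
F_\beta=\inf\Big\{\sum_s\lambda_s\big(\Phi^\beta_{\tilde\gamma}(0,h_s)-h_s\mu_s\big)+\sum_a\frac{\alpha_a}2\int_0^{T_a}\Big(\frac1{D_a(z)}-\frac1{\beta(T_a-z)}\Big)dz\Big\}+O(1/\beta).
\end{equation}
The infimum is over $(h_s)$ and comonotone random variables $\tau_a\ge0$ with $\operatorname{ess\,sup}\tau_a<T_a$. The terminal time is $T=\sum_aT_a$, and
\[
\tilde\gamma(t)=\beta\,\PP\Big(\sum_a\tau_a\le t\Big),\qquad D_a(z)=\beta\,\E[T_a-\max(z,\tau_a)].
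\]
Since $\E\|G_a\|=O(\sqrt n)$, the expected maximum of $\sum_a\y_a^TG_a\x/n$ is within $O(\log\beta/\beta)$ of the free energy. It therefore converges to $F_\infty=\lim_\beta F_\beta$, and all these quantities are Lipschitz in $\sqrt{T_a}$. We now show that
\begin{equation}\label{eq:merge}
\sup_{\sum_aT_a=T}\Big\{F_\infty-\sum_a\frac{T_a}{2\sigma_a}\Big\}=\inf_{(h_s)}\Big\{\Psi_T(\mathsf h)-\sum_s\lambda_sh_s\mu_s\Big\},
\end{equation}
where $\mathsf h$ equals $h_s$ with probability $\lambda_s$. We treat two blocks. With one block, take $t_a(t)=t$ and $\rho_a=\rho$ below.

\head{(iii) Upper bound in (\ref{eq:merge}):} Fix $T_1,T_2>0$, $(h_s)$, a bounded $\gamma$, and $b>0$. Such $(\gamma,b)$ suffice to compute $\Psi_T$. Let $K_\lambda$ be $K$ with $1/\sigma_1$ replaced by $1/\sigma_1+\lambda$, where $\lambda\in\R$. With the $R_a$ modified in the same way, set
\begin{equation}\label{eq:split}
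\rho_a(t)=R_a(K_\lambda(\rho(t))),\qquad t_a(t)=\int_0^t\frac{R_a'}{R'}(K_\lambda(\rho)).
\end{equation}
Then $\sum_a\rho_a=\rho$, $\sum_at_a(t)=t$ and $d\rho_a=-\gamma\,dt_a$.

The function $\lambda\mapsto\lambda T_1-\int K_\lambda(\rho)$ has derivative $T_1-t_1(T)$. This derivative tends to $T_1$ at $+\infty$ and to $-T_2$ at $-\infty$. At a global minimum, $t_a(T)=T_a$ and
\[
\sum_a\int\Big(\frac{\alpha_a}{\rho_a}-\frac1{\sigma_a}\Big)dt_a=\lambda T_1-\int K_\lambda(\rho)\le-\int K(\rho).
\]
For large $\beta$, let $\tau\in[0,T]$ have distribution function $\gamma/\beta$ on $[0,T)$. Use (\ref{eq:Fb}) with squared radii $T_a+\rho_a(T)/\beta$ and with $\tau_a=t_a(\tau)$. Then $D_a(t_a(t))=\rho_a(t)$. Moreover $\tilde\gamma=\beta$ on the added interval of length $b/\beta$, so $\Phi^\beta_{\tilde\gamma}(0,\cdot)\le\Phi_\gamma(0,\cdot)+b/2$. Letting $\beta\to\infty$ proves the upper bound.

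\head{(iv) Lower bound in (\ref{eq:merge}):} Let $((h_s),\gamma,b)$ minimize the right side; it exists because $|\mu_s|<1$. Define $\rho_a$ and $t_a$ by (\ref{eq:split}) with $\lambda=0$, and choose $T_a=t_a(T)$. Then
\[
\alpha_a/\rho_a-1/\sigma_a=-K(\rho),\qquad\alpha_a\,dt_a/\rho_a^2=dQ.
\]
Consider any competitor in (\ref{eq:Fb}). In the control formula (F1), use the optimal control of $(\gamma,h_s)$ and the bound $|z|\ge z\,\mathrm{sign}(X_T)$. Since $\Phi_\gamma'(0,h_s)=\mu_s$, the first sum in (\ref{eq:Fb}) is at least
\[
\sum_s\lambda_s\big(\Phi_\gamma(0,h_s)-h_s\mu_s\big)+\frac12\int\Gamma(\tilde\gamma-\gamma)-\frac{\log2}\beta.
\]
Since $D_a(z)\le\beta(T_a-z)$, adding $\varepsilon>0$ to both denominators in (\ref{eq:Fb}) can only decrease the integrand. The subtracted term then integrates to $o(1)$ as $\beta\to\infty$. Also $\sum_aD_a(t_a(t))\le\int_t^T\tilde\gamma$, because a sum of maxima is at least the maximum of the sums. By convexity of $1/x$,
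\begin{align*}
\sum_a\int\Big(\frac{\alpha_a}{D_a(t_a)+\varepsilon}-\frac1{\sigma_a}\Big)dt_a&\ge-\int K(\rho)-\int\Big(\int_t^T\tilde\gamma+2\varepsilon-\rho(t)\Big)dQ(t)\\
&\ge b-\int K(\rho)-\int Q(\tilde\gamma-\gamma)-2\varepsilon.
\end{align*}
Add half of this to the previous bound and use $\int(\Gamma-Q)(\tilde\gamma-\gamma)\ge0$. Letting $\beta\to\infty$ and then $\varepsilon\to0$ proves (\ref{eq:merge}).

\head{(v) Releasing the constraints:} Changing $\varepsilon n$ spins changes the objective by $O(\sqrt\varepsilon)$. Finite nets and Gaussian concentration therefore allow maximization over $(\mu_s)$ and $(T_a)$ after the limit. Add the field term to (\ref{eq:merge}) and maximize subject to $\sum_s\lambda_s\mu_s=\mu$. The function $(h_s)\mapsto\Psi_T(\mathsf h)$ is finite and convex, so convex duality gives $\inf_h\{\Psi_T(H+h)-h\mu\}$. This is (\ref{eq:fixT}); the case $T=0$ is the same duality with no Gaussian term. Finally, the unconstrained maximizer $\y_a=\sigma_aG_a\x/n$ is bounded with overwhelming probability. A net over $T$ gives the last assertion.\qed

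\section{Proof of Theorem \ref{thm:land}}\label{app:univ}

We adapt the reduction of \cite{ABCHIM26} from single patterns to groups of examples. Write
\[
\cH(\x)=\max_{\y=(y_1,\dots,y_m)\in(\R^M)^m}\Big\{\frac1n\sum_iy_i^T\Xi^{(i)}\x-\frac{|\y|^2}2\Big\}.
\]
In the \emph{mixed model}, the columns of $\Xi^{(i)}$ for $i>L$ are replaced by centered Gaussian vectors of the same covariance. In both models, standard operator norm bounds allow the restriction $|\y|\le C$ at a cost $o(1)$, where $C$ depends only on $\alpha$ and $M$. Let $E^{bin}$ and $E^{mix}$ be the expected maxima over $\x\in\cX(\mu)$ and over the convex set
\[
\mathcal Y=\{\y\,:\,|\y|\le C,\ |y_i|\le\varepsilon\mbox{ for all }i>L\}.
\]

\head{(i) Comparison:} Replace the maximum by the free energy at inverse temperature $\beta n$, with uniform measures on $\cX(\mu)$ and $\mathcal Y$. The error is $O(\log\beta/\beta)$. Indeed, for a maximizer $\y^*$, the set $(1-\beta^{-1})\y^*+\beta^{-1}\mathcal Y\subset\mathcal Y$ has relative volume $\beta^{-mM}$, and the expected loss in the objective on it is $O(1/\beta)$.

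Let $\langle\cdot\rangle$ be the Gibbs average. Third derivatives of the free energy with respect to one column of $\Xi^{(i)}$ are $O(\beta^2\langle|y_i|^3\rangle/n)$. If $i>L$ and $\beta\varepsilon\le1$, a bounded change of that column changes the Gibbs weights by a bounded factor. Interpolate with weights $\sqrt t$ and $\sqrt{1-t}$ between the binary and Gaussian columns, and Taylor expand in each binary column. The first two moments agree, so the derivative in $t$ is
\[
O\Big(\beta^2\,\E\Big\langle\sum_{i>L}|y_i|^3\Big\rangle\Big)=O(\beta^2\varepsilon).
\]
The choice $\beta=\varepsilon^{-1/3}$ gives $|E^{bin}-E^{mix}|=O(\varepsilon^{1/4})$, uniformly in $L$ as $n\to\infty$.

\head{(ii) The mixed model:} Without the constraints $|y_i|\le\varepsilon$, the law of the maximizer $(y_i)_{i>L}$ is invariant under orthogonal transformations of the index $i$. Hence $\max_{i>L}|y_i|\to0$ in probability, and these constraints can be dropped. Maximize over $(y_i)_{i>L}$ and diagonalize the covariance. For fixed $y_i=u_i$, $i\le L$, this is the model of Proposition \ref{prop:gauss} with $H=\sum_{i\le L}u_i^T\zeta_i$. A net over $u$ and concentration give $E^{mix}\to e^{[L]}(\mu)$.

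\head{(iii) The binary model:} Clearly $\E e_n(\mu)\ge E^{bin}$, so $\liminf\E e_n(\mu)\ge e^{[L]}(\mu)$ for every $L$.

Conversely, at most $C^2/\varepsilon^2$ of the $|y_i|$ exceed $\varepsilon$. Take $L\ge1+C^2/\varepsilon^2$. The ball $|\y|\le C$ is then covered by at most $m^L$ images of $\mathcal Y$ under permutations of $\{2,\dots,m\}$. The maxima over these images all have mean $E^{bin}$. Each is a convex $C/\sqrt n$-Lipschitz function of independent bounded columns. By Talagrand's convex concentration inequality, it deviates from its mean by a fixed amount with probability exponentially small in $n$. A union bound gives $\limsup\E e_n(\mu)\le e^{[L]}(\mu)+O(\varepsilon^{1/4})$.

Hence $\E e_n(\mu)\to\sup_Le^{[L]}(\mu)$, and the same concentration inequality gives convergence in probability. In both models, changing $tn$ spins changes the objective by $O(\sqrt t)$ with high probability. This gives continuity and uniformity in $\mu$.\qed

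\section{Proof of Lemma \ref{lem:key}}\label{app:ineq}

\head{(i) Normalization:} We have $A>0$, and integration by parts gives $\E X^2=1+v$ with $v=cA\ge0$. Set $Y=X/\sqrt{1+v}$, and define $U$, $f$ and $s$ by
\[
u(X)=\frac A{\sqrt{1+v}}\,U(Y),\qquad U(y)=y+f(y),\qquad s=\E f(Y)^2.
\]
Then $\E Y^2=1$, $\E Yf=0$ and $f'\ge-1$, and $f(y)/y$ is nonincreasing for $y>0$. The density $p$ of $Y$ satisfies $-p'/p=y-vf$, so
\begin{equation}\label{eq:ibp}
\E g'=\E[(Y-vf)g]
\end{equation}
whenever $g$ and $g'$ have polynomial growth. In particular $\E f'=-vs$, and
\[
B=\frac{A^2(1+s)}{1+v},\qquad C=\frac{A^2(1-2vs+\E f'^2)}{(1+v)^2}.
\]
The hypothesis says $v<s$. The conclusion says $\E f'^2>2s+s^2+2vs$. It thus suffices to prove
\begin{equation}\label{eq:goal}
\E f'^2\ge2s+3s^2.
\end{equation}

\head{(ii) Three consequences of concavity:} Let $\phi$ be the standard normal density. The function $\log(p/\phi)$ is concave in $y^2$, so $p>\phi$ exactly on an interval of values of $y^2$. The two densities have the same mass and second moment. Subtracting from a concave $g$ its chord over that interval, we see that $\E g(Y^2)\ge\E g(Z^2)$.

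On $y>0$, $U$ is nondecreasing and $U/y$ is nonincreasing. Chebyshev's association inequality with weight $|y|p(y)$ gives
\[
\E U^2\;\E|Y|\le\E|U|\;\E[YU]\le(\E U^2)^{1/2}.
\]
Since $\E U^2=1+s$ and $\E|Y|\ge\sqrt{2/\pi}$,
\begin{equation}\label{eq:c1}
s\le\pi/2-1<0.58.
\end{equation}
Next, for $y>0$ one has $|U(Y)|\ge U(y)\min(1,|Y|/y)$. Hence
\[
1=\E[YU]\ge\frac{U(y)}y\,\E\min(y|Z|,Z^2)=\frac{U(y)}y\,\PP(|Z|<y),
\]
and therefore
\begin{equation}\label{eq:c2}
yf(y)\le y^2\,\frac{\PP(|Z|>y)}{\PP(|Z|<y)}\le y^2\,\frac{2\phi(y)/y}{2y\phi(y)}=1.
\end{equation}
Finally, $Yf$ has mean zero and changes sign once, from positive to negative, as $|Y|$ grows. Since $YU$ increases with $|Y|$, we get $\E[Yf\cdot YU]\le0$, that is, $\E Y^3f\le-\E Y^2f^2$. Taking $g=y^2f$ in (\ref{eq:ibp}) gives $\E Y^3f-v\E Y^2f^2=\E Y^2f'\ge-1$. Thus
\begin{equation}\label{eq:c3}
\E Y^2f^2\le1/(1+v).
\end{equation}

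\head{(iii) Hermite expansion:} Let $h_k=\mathrm{He}_k\sqrt{\phi/k!}$ be the orthonormal Hermite functions in $L^2(dy)$, and let $\mathcal D=\frac d{dy}+\frac y2$. Then
\[
\|\mathcal Dw\|^2=\sum_kk\langle w,h_k\rangle^2,\qquad\mathcal D(g\sqrt p)=\big(g'+\tfrac v2fg\big)\sqrt p.
\]
The function $f\sqrt p$ is odd and has squared norm $s$. Put $a_k=\langle f\sqrt p,h_k\rangle$ and $N=\|\mathcal D(f\sqrt p)\|^2$. Only odd $k$ occur, so
\begin{equation}\label{eq:N}
N\ge\max\{3s-2a_1^2,\ 5s-4a_1^2-2a_3^2\}.
\end{equation}
By (\ref{eq:ibp}) with $g=f^3$, and then (\ref{eq:c2}) and $v<s$,
\[
N=\E\big(f'+\tfrac v2f^2\big)^2=\E f'^2+\frac v3\E Yf^3-\frac{v^2}{12}\E f^4\le\E f'^2+\frac{s^2}3.
\]
So (\ref{eq:goal}) follows once we show $N\ge2s+\frac{10}3s^2$.

\head{(iv) The coefficient $a_1$:} The odd unit vector $y\sqrt p$ is orthogonal to $f\sqrt p$, and
\[
3-2\langle y\sqrt p,h_1\rangle^2\le\|\mathcal D(y\sqrt p)\|^2=1+\frac{v^2}4\E Y^2f^2.
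\]
Bessel's inequality, (\ref{eq:c3}) and (\ref{eq:c1}) give
\begin{equation}\label{eq:a1}
a_1^2\le s\big(1-\langle y\sqrt p,h_1\rangle^2\big)\le\frac{sv^2}{8(1+v)}\le\frac{s^3}{8(1+s)}<\frac1{64}.
\end{equation}

\head{(v) The coefficient $a_3$:} Write $[g]=\int g\sqrt{p\phi}$. Then $[1]\le1$ and $[g']=[(y-\frac v2f)g]$. Also $a_1=[yf]$ and $\sqrt6a_3=[(y^3-3y)f]$.

The choice $g=y$ gives $[y^2]\le1+\frac v2a_1$. The choice $g=y^2f$, together with $f'\ge-1$, gives $[y^3f]\ge2a_1-[y^2]$. Hence
\[
\sqrt6\,a_3\ge-1-(1+\tfrac v2)|a_1|\ge-1.162.
\]
For the other direction, let $\ell=f(\sqrt3)/\sqrt3$. It lies in $[-1,\frac13]$ by $U(\sqrt3)\ge0$ and (\ref{eq:c2}). Monotonicity of $f/y$ gives $(y^3-3y)(f-\ell y)\le0$. With $g=y^3$,
\[
\sqrt6\,a_3\le\ell\,[y^4-3y^2]=\frac{\ell v}2\big(\sqrt6\,a_3+3a_1\big).
\]
If $a_3>0$, this yields $\sqrt6\,a_3\le0.29\cdot\frac38/0.71<1$. In all cases,
\[
4a_1^2+2a_3^2\le\frac1{16}+\frac{1.162^2}3<0.52.
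\]

\head{(vi) Completion:} If $s\le\frac14$, then (\ref{eq:N}) and (\ref{eq:a1}) give $N\ge3s-s^3/4\ge2s+\frac{10}3s^2$. If $\frac14\le s\le0.58$, then $N\ge5s-0.52$. The concave function $3s-\frac{10}3s^2$ exceeds $0.54$ at both ends of this interval, so again $N\ge2s+\frac{10}3s^2$.\qed

\end{document}
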